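# Exact Multitask Peer Prediction With Agents Who Share Their Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A peer prediction mechanism is *informed omni-truthful* if truth-telling is a best-paid strategy profile, and beats uninformative reporting, even when each report may depend on the agent's signals on other tasks. For an unknown and unrestricted prior, this guarantee has been available only approximately.

We obtain it exactly, and against a stronger kind of deviation. We consider two agents and an unlimited supply of i.i.d. tasks, assigned one at a time, which the agents can distinguish only through their signals. Our *deferred matching* mechanism solicits only signals, has bounded payments, and uses no knowledge of the prior. For every prior on a countable signal space, no deviation pays either agent more than truth-telling, even if the agents share all their signals and choose their reports together. Uninformative reporting pays strictly less whenever the signals are dependent. For finite, stochastically relevant priors, agents who do not communicate can tie with truth-telling only by relabeling their signals.

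We also determine the high-probability task complexity of this guarantee for finite signal spaces, up to logarithmic factors. Let $\mu$ be the probability of the rarest relevant pattern of signals on two tasks. Under truth-telling, our mechanism stops after $\tilde O(\mu^{-2}\log\frac1\delta)$ tasks with probability $1-\delta$. With three or more signals, every bounded mechanism with this guarantee uses $\tilde\Omega(\mu^{-2})$ tasks with probability $\Omega(\mu^{3/2})$ on some prior. Against task-independent strategies, $O(\mu^{-1}\log\frac1\delta)$ tasks suffice.

**KEYWORDS:** multi-task peer prediction, collusion, sequential mechanisms, sample complexity

## 1 INTRODUCTION

A designer who cannot verify answers can still compare them. In multi-task peer prediction, two agents, Alice and Bob, receive correlated signals on similar tasks and are paid according to the relation between their reports. Ideally, the mechanism is *detail-free*, meaning that it knows nothing about the distribution of the signals, and no way of reporting pays more than the truth.

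Most results of this kind assume that an agent applies one fixed rule to each task separately. Zhang and Schoenebeck [13] asked what survives without this assumption. Their matching agreement (MA) mechanism is informed omni-truthful when the designer has suitable knowledge of the prior. Its detail-free version has the guarantee up to an error $\epsilon$, using $O(|\Sigma|^3\log\frac1\delta/\epsilon^2)$ tasks for a signal space $\Sigma$. This matches the bound known for the correlated agreement (CA) mechanism [12], which suggests that task-dependent strategies cost the designer little.

Two difficulties remain. First, with $n$ tasks the error is of order $1/\sqrt n$, while a given task is scored with probability of order $1/n$. The guarantee is therefore too coarse to say whether a particular lie pays. Second, agents who can use their own signals on other tasks may also use each other's. Two workers can exchange their answers, and one worker can run two accounts. This leads to our question:

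*Can one detail-free mechanism make truth-telling exactly optimal for every prior, against every way in which the agents can use their signals, alone or together? If so, how many tasks does it need?*

### 1.1 Our Contributions

We keep the assumptions of [13] that tasks are i.i.d. and carry no identifying information beyond the signals. We let the mechanism assign tasks sequentially and decide when to stop. With three or more signals, a fixed number of tasks cannot suffice [8].

**The hidden-order framework.** One agent answers a joint task. The other answers that task and a disjoint task, in an order set by a secret coin. The two agents then act as a single forecaster of the coin, for which the designer has the ground truth. (Section 3)

**The deferred matching (DM) mechanism.** For every prior on a countable signal space, truth-telling exactly maximizes both agents' expected payments, even among strategies that pool their signals. Payments lie in $[-3,1]$. Truth-telling earns a positive amount whenever the signals are dependent, and ignoring either agent's signals earns zero. For finite, stochastically relevant priors and agents who do not communicate, only relabelings can tie with truth-telling. (Section 4)

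**An inverse-square law.** For a finite signal space, let $\mu$ be the rarity of the prior (Definition 2.4). DM uses $\tilde O(\mu^{-2}\log\frac1\delta)$ tasks with probability $1-\delta$. For $|\Sigma|\ge3$ and $\delta$ below a constant times $\mu^{3/2}$, the exponent 2 is optimal among bounded mechanisms that are omni-truthful for every prior and reward information at one fixed binary prior. Moreover, no such mechanism has an expected number of tasks that is bounded uniformly over priors. Against task-independent strategies, $O(|\Sigma|^3)$ tasks suffice in expectation and $O(\mu^{-1}\log\frac1\delta)$ with probability $1-\delta$. (Section 5)

**Discussion:** The lower bound uses only unilateral deviations by Alice, while the upper bound handles both agents acting together. For exact incentives, the step from task-independent to task-dependent strategies thus has a polynomial price. The further step to sharing signals costs at most logarithmic factors in the worst-case, high-probability bound.

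### 1.2 Related Works

Under task-independent strategies, Dasgupta and Ghosh [2] treat positively correlated binary signals. Later detail-free mechanisms handle larger signal spaces approximately or with infinitely many tasks [9, 11, 12]. Kong's determinant (DMI) mechanism [7] is exact with $2|\Sigma|$ tasks, but gives no incentive when the prior is a singular matrix. Kong [8] shows that with three or more signals, no truthful mechanism with a fixed number of tasks rewards every dependent prior. Our lower bound, like that argument, introduces a rare third signal next to a binary prior.

Aznag et al. [1] use a random number of tasks to estimate a mutual information based on the quadratic score without bias. Robertson [10] uses waiting times to estimate Pearson and Shannon information. Both assume a fixed reporting rule, and Robertson notes that this assumption is substantive. Our use of a quadratic score with a random stopping time follows this line, and Proposition 5.2 is a variant of such estimators. Theorem 5.3 shows that their uniformly bounded expected length cannot be retained under task-dependent strategies with bounded payments.

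The closest work on richer strategies is [13], from which we take the joint and disjoint tasks, the matrix $\Gamma$, and the idea of asking which of two reports matches a third. Frongillo [4] proves that truth-telling remains an equilibrium of DMI under task-dependent strategies, but that its informed and dominant truthfulness fail. Zheng, Yu and Chen [14] show that, for scoring mechanisms, letting the reporting rule vary across tasks does not change what can be elicited. Feng, Yu and Chen [3] study sequential mechanisms with learning agents. Jurca and Faltings [6] study collusion on a single task with a known prior.

## 2 MODEL

Alice is agent 1 and Bob is agent 2. Signals lie in a finite or countable set $\Sigma$. There is an unlimited supply of tasks, whose signal pairs are i.i.d. with distribution $J$, the *prior*. The marginals of $J$ are $M^{(1)}$ and $M^{(2)}$. The prior is *dependent* if it is not their product.

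At each step, a mechanism either stops and pays, or assigns one task to one agent and receives a report in $\Sigma$. The task is either new or has been answered only by the other agent. The mechanism's choices depend on the reports so far and on its private coins, but not on $J$. If it never stops, it pays a fixed default, which is zero in our mechanisms. Let $N$ be the number of reports it solicits. Bounds on $N$ refer to truth-telling.

An agent observes only the sequence of her own signals, and she maximizes her expected payment. In particular, as in [13], tasks have no recognizable identities. This excludes the "cheap signals" that are known to undermine peer prediction [5].

**Definition 2.1.** A *strategy* chooses each report as a function of the agent's private coins and all her signals so far. It is *task-independent* if it applies one random map $\Sigma\to\Sigma$ independently to each signal. It is *uninformative* if it uses only the coins. It is a *relabeling* if, almost surely along an infinite sequence of her signals, there is one permutation of $\Sigma$ that maps every signal to its report.

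**Definition 2.2.** A *joint strategy* chooses each report of either agent as a function of shared coins and the entire sequence of (agent, signal) pairs so far.

Every strategy profile is a joint strategy.

### 2.1 Mechanism Design Goals

**Definition 2.3.** At a prior $J$, a mechanism is

- *omni-truthful* if no strategy pays an agent more than truth-telling when the other agent is truthful;
- *informed omni-truthful* if no strategy profile pays an agent more than the truthful profile, and every profile containing an uninformative strategy pays strictly less;
- *strongly omni-truthful* if it is informed omni-truthful and only profiles of relabelings can tie with the truthful profile;
- *jointly omni-truthful* if no joint strategy pays an agent more than the truthful profile.

All payments here are expectations. The first two notions are those of [13]. *Informed truthfulness* is the second notion restricted to task-independent strategies. The last notion also rules out collusion with side payments.

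A prior is *stochastically relevant* if, for each agent, all signals have positive probability and distinct signals induce distinct posteriors on the other agent's signal.

**Definition 2.4.** For finite $\Sigma$, the *rarity* $\mu(J)$ is the smallest positive number of the form $J_{a,b}M^{(2)}_c$ or $J_{b,a}M^{(1)}_c$ with $b\ne c$. If there is none, $\mu(J)=1$.

### 2.2 The MA Mechanism

Define
$$\Delta_{a,b}=J_{a,b}-M^{(1)}_aM^{(2)}_b,\qquad \Gamma_{a,b,c}=J_{a,b}M^{(2)}_c-J_{a,c}M^{(2)}_b .$$
The MA mechanism pays Alice the sign of $\Gamma_{a,b,c}$, where $a$ and $b$ are the two reports on a joint task and $c$ is Bob's report on a disjoint task. It therefore needs to know or learn these signs. Our mechanism never estimates them.

## 3 THE HIDDEN-ORDER FRAMEWORK

Our mechanisms consist of independent rounds of the following form.

> **MECHANISM 1: One round of the hidden-order framework.**
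>
> 1. Give each agent an independent number of new *filler* tasks, equal to $g$ with probability $2^{-g-1}$ for $g\ge 0$. Discard the reports.
> 2. Secretly draw $i\in\{1,2\}$ and a sign $\xi\in\{+1,-1\}$, uniformly and independently.
> 3. Give agent $i$ a new *joint* task.
> 4. Give the other agent the joint task and a new *disjoint* task. The joint task comes first if $\xi=+1$ and second otherwise.

The fillers are needed only for strong omni-truthfulness.

The *view* of a round is $Z=(i,a,b,c)$, where $a$ is the signal in step 3 and $b,c$ are the signals in step 4, in the order received. The *reported view* $\hat Z$ has the reports in place of the signals. A true or reported view is *flat* if $b=c$.

For a view $z$ of positive probability, let $q(z)=\mathbb E[\xi\mid Z=z]$. Bayes' rule gives
$$q(1,a,b,c)=\frac{\Gamma_{a,b,c}}{J_{a,b}M^{(2)}_c+J_{a,c}M^{(2)}_b}. \tag{1}$$
For $i=2$, the same formula holds with the agents exchanged. Flat views have $q=0$. The payment for truth-telling will be
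$$Q(J)=\mathbb E[q(Z)^2].$$

Now fix a joint strategy and run rounds $t=1,2,\dots$ forever. Write $q_t=q(Z_t)$. Let $\mathcal G$ be the $\sigma$-field generated by all views, the numbers and signals of all fillers, and the agents' coins.

**Lemma 3.1.**

*(a) All reported views are $\mathcal G$-measurable. Given $\mathcal G$, the signs $\xi_t$ are independent with means $q_t$.*

*(b) If the joint strategy ignores the signals of one agent, the sequence of reported views is independent of the sequence of signs.*

*(c) $Q(J)\ge\big(\frac12\sum_{a,b}|\Delta_{a,b}|\big)^2$. In particular, $Q(J)>0$ for every dependent prior.*

*Proof.* (a) The sequence of (agent, signal) pairs is determined by the fillers and the views. The pairs $(Z_t,\xi_t)$ are i.i.d. and independent of the fillers and coins.

(b) Condition on all filler counts, all choices of $i$, and all signs. Each single agent's signals are then i.i.d. from her marginal. Hence her signals, the filler counts, the choices of $i$ and the agents' coins are jointly independent of the signs.

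(c) Since $\sum_c\Gamma_{a,b,c}=\Delta_{a,b}$, we have
$$\mathbb E\big[|q(Z)|\;\big|\; i=1\big]=\tfrac12\sum_{a,b,c}|\Gamma_{a,b,c}|\ge\tfrac12\sum_{a,b}|\Delta_{a,b}|.$$
The case $i=2$ is symmetric. Apply Jensen's inequality. □

## 4 THE DEFERRED MATCHING MECHANISM

If rounds $s$ and $t$ have the same view, then $\xi_s\xi_t$ has conditional mean $q_s^2$. This suggests waiting until a reported view repeats and paying the product of the two signs. However, task-dependent strategies let the agents choose *which* round will be the repeat, and they can pick one with an extreme value of $q$.

Within a batch of rounds, this can be prevented by scoring all rounds with the same reported view symmetrically. The difficulty is a view that is reported only once in its batch. We defer such a round and score it against a later group. The agents can gain by manipulating that group, so we wait until the group is large enough that the manipulation costs its own members more.

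### 4.1 The Mechanism

Rounds are grouped into *stages*, and stages into *epochs*. Each round $t$ has a weight $w_t$, which is the probability that its score becomes the payment.

> **MECHANISM 2: The deferred matching mechanism.**
>
> Secretly draw $\zeta$ uniformly from $(0,1)$. Let $T$ be the first round with $w_1+\dots+w_T\ge\zeta$. As soon as round $T$ receives a score, stop and pay that score to both agents.
>
> Until then, run epochs one after another. At the start of an epoch, let $H$ be one minus the total weight of all earlier rounds. For stages $j=1,2,\dots$:
>
> 1. Run $4^j$ rounds of Mechanism 1, each of weight $w=\dfrac{H}{j(j+1)4^j}$. Partition them into *classes* by reported view.
> 2. Every round in a flat class scores 0.
> 3. The round in each non-flat class of size one becomes *pending*.
> 4. For each non-flat class $K$ of size $m\ge2$:
>    - Each $t\in K$ scores $\displaystyle\frac1{m-1}\sum_{u\in K\setminus\{t\}}\xi_t\xi_u$.
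>    - Let $D$ be the total weight of the pending rounds with the reported view of $K$. If $m^2w\ge 2D$, then $K$ *settles* them: each such round $s$ stops pending and scores
>    $$\frac1{m(m-1)}\sum_{u,v\in K,\ u\ne v}(\xi_s\xi_u+\xi_s\xi_v-\xi_u\xi_v).$$
> 5. If no round is pending, end the epoch.

The last summand is always $1$ or $-3$, so the payment $U$ lies in $[-3,1]$. The mechanism only tests reports for equality, so it need not know $\Sigma$.

**Theorem 4.1.** *Let $\Sigma$ be finite or countable and let $J$ be any prior.*

1. *Under truth-telling, DM stops almost surely and $\mathbb E[U]=Q(J)$.*
2. *Every joint strategy has $\mathbb E[U]\le Q(J)$. Thus DM is jointly omni-truthful.*
3. *Every joint strategy that ignores one agent's signals has $\mathbb E[U]=0$. Thus DM is informed omni-truthful if $J$ is dependent.*
4. *If $2\le|\Sigma|<\infty$ and $J$ is stochastically relevant, DM is strongly omni-truthful.*

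### 4.2 Truthfulness of the DM Mechanism

For the analysis, let the epochs continue after the payment is made. A round that never receives a score is treated as scoring 0. This does not change $U$, and it makes the whole run independent of $\zeta$. The weights, classes and settlements depend only on the reported views.

**Lemma 4.2.**

*(a) For every sequence of reports, $\sum_t w_t=1$. Each $w_t$ is determined by the reports of earlier stages.*

*(b) In stage $j$, a non-flat class of size at least $j2^j$ settles all pending rounds with its reported view.*

*(c) Under truth-telling, almost surely every round receives a score.*

*Proof.* (a) The first $j$ stages of an epoch have total weight $Hj/(j+1)$. So an epoch that ends uses at least half of the remaining weight, and an epoch that never ends uses all of it. The second claim holds by construction.

(b) The pending rounds with a given reported view belong to the current epoch, and at most one comes from each stage. Hence $D\le\sum_{l\ge1}H/(2\cdot4^l)=H/6$. If $m\ge j2^j$, then $m^2w\ge Hj/(j+1)\ge H/2\ge 2D$.

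(c) Fix an epoch and a view $z$ of probability $p>0$. Given that the epoch starts, the views from its start onward are i.i.d. Cut them into blocks of lengths $4,4^2,\dots$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely block $j$ contains at least $p4^j/2\ge j2^j$ copies of $z$ for all large $j$. A pending round keeps its epoch running, so (b) shows that it is eventually settled. There are only countably many epochs and views. □

For a class $K$, let $w_K$ be the common weight of its rounds, let $\bar q_K$ be the average of $q_t$ over $K$, and let
$$V_K=\sum_{t\in K}(q_t-\bar q_K)^2 .$$
The next lemma is the main step. It holds conditionally on all the signals, so it does not matter how the agents used them.

**Lemma 4.3.** *For every joint strategy,*
$$\mathbb E[U\mid\mathcal G]\le\sum_t w_tq_t^2-\frac12\sum_K w_KV_K, \tag{2}$$
*where the second sum is over the classes of all stages.*

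*Proof.* Let $\alpha_t$ be the expected score of round $t$ given $\mathcal G$. Then $\mathbb E[U\mid\mathcal G]=\sum_tw_t\alpha_t$, and the series converges absolutely. Every score is a linear combination of products of two distinct signs. By Lemma 3.1(a), we obtain $\alpha_t$ by replacing each $\xi_u$ with $q_u$.

We split the rounds into groups and bound $\sum w_t(\alpha_t-q_t^2)$ on each group.

A flat class $K$ contributes $-w_K\sum_{t\in K}q_t^2\le-w_KV_K$. A round that stays pending forever contributes $-w_tq_t^2\le0$.

Each remaining group consists of a non-flat class $K$ of size $m\ge2$ and the rounds it settles. For the members of $K$,
$$\sum_{t\in K}\alpha_t=\frac{m^2\bar q_K^2-\sum_{t\in K}q_t^2}{m-1}=\sum_{t\in K}q_t^2-\frac m{m-1}V_K. \tag{3}$$
For a round $s$ settled by $K$,
$$\begin{aligned}\alpha_s&=q_s^2-\frac1{m(m-1)}\sum_{u\ne v}(q_u-q_s)(q_v-q_s)\\&=q_s^2-(\bar q_K-q_s)^2+\frac{V_K}{m(m-1)}.\end{aligned} \tag{4}$$
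The rounds settled by $K$ have total weight at most $m^2w_K/2$. So the group contributes at most
$$-\frac m{m-1}w_KV_K+\frac{m^2w_K}{2}\cdot\frac{V_K}{m(m-1)}\le-\frac12w_KV_K .$$
Classes of size one have $V_K=0$. Summing over the groups gives (2). □

*Proof of Theorem 4.1.* By Lemma 4.2(a), $w_t$ is independent of $Z_t$ under every joint strategy, and
$$\mathbb E\Big[\sum_tw_tq_t^2\Big]=Q(J)\,\mathbb E\Big[\sum_tw_t\Big]=Q(J). \tag{5}$$
Part 2 follows from (2) and (5).

Under truth-telling, round $T$ is almost surely scored, by Lemma 4.2(c). Rounds with equal reported views have equal values of $q$, and flat rounds have $q=0$. So (3) and (4) make the contribution of every group zero, and (5) gives part 1.

For part 3, Lemma 3.1(b) shows that the signs are independent and uniform given the reported views. Every score then has conditional mean zero. Lemma 3.1(c) gives the strict comparison with truth-telling.

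For part 4, note that $J$ is dependent, so part 3 applies. Suppose that a strategy profile earns $Q(J)$. By part 2, it does so for almost every value of the agents' coins. Fix such a value, so that both strategies are deterministic. Rounds 1 and 2 lie in the same stage. Therefore (2) and (5) give
$$\Pr(\hat Z_1=\hat Z_2\text{ and }q_1\ne q_2)=0. \tag{6}$$

Suppose that on some signal sequence $x_1,\dots,x_l$, Alice makes the same report at positions $k<l$, although $a=x_k$ and $a'=x_l$ differ. By stochastic relevance, rows $a$ and $a'$ of $J$ are not proportional. So there are $b,c$ with
$$J_{a,b}J_{a',c}\ne J_{a,c}J_{a',b}.$$
The views $(1,a,b,c)$ and $(1,a',b,c)$ then have positive probability. By (1), they have different values of $q$.

Feed Bob's strategy the sequence $b,c,b,c,\dots$. Two of its first $|\Sigma|^2+1$ blocks $(b,c)$ receive the same pair of reports. Consider the event that rounds 1 and 2 have the two views above, and that the fillers supply exactly the other entries of the two sequences, so that

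- round 1 uses Alice's position $k$ and the first of Bob's two blocks;
- round 2 uses Alice's position $l$ and the second of Bob's two blocks.

Fillers are private and their counts have full support, so this event has positive probability. On it, $\hat Z_1=\hat Z_2$ and $q_1\ne q_2$, contradicting (6).

Thus, along any signal sequence, Alice uses disjoint sets of reports for distinct signals. Almost surely all $|\Sigma|$ signals occur, so each of these sets has exactly one element. Her strategy is a relabeling. The argument for Bob is the same with $i=2$. □

The proofs of parts 1–3 remain valid if the agents see all the signals of a stage before making any report in that stage.

## 5 THE NUMBER OF TASKS

In this section $\Sigma$ is finite. A stage of $n$ rounds has $w$ of order $1/n$, up to logarithms, and a view of probability $\mu$ occurs about $m=\mu n$ times in it. To settle an early round, DM needs $m^2w$ to be of constant order. This suggests $n\approx\mu^{-2}$.

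**Theorem 5.1.** *Let $\mu=\mu(J)$ and $0<\delta<1$. Under truth-telling, with probability at least $1-\delta$, DM solicits*
$$N=O\Big(\mu^{-2}\log^2\tfrac2\mu\,\log\tfrac2\delta\Big)$$
*reports. The implied constant is absolute. In particular, $\mathbb E[N]<\infty$.*

The proof is in Appendix A. Far fewer tasks suffice against task-independent strategies.

**Proposition 5.2.** *There is a detail-free mechanism with payments in $[-1,1]$ under which, for every prior, no profile of task-independent strategies pays more than truth-telling. It is informed truthful at every dependent prior. It has $\mathbb E[N]=O(|\Sigma|^3)$, and $N=O(\mu(J)^{-1}\log\frac2\delta)$ with probability $1-\delta$.*

*Proof.* Run one round, and pay 0 if $\hat Z_1$ is flat. Otherwise continue until the first $t>1$ with $\hat Z_t=\hat Z_1$, and pay $\xi_1\xi_t$.

Under task-independent strategies, the pairs $(\hat Z_t,\xi_t)$ are i.i.d. The expected payment is therefore at most
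$$\mathbb E\big[\mathbb E[q(Z)\mid\hat Z]^2\big]\le Q(J),$$
with equality under truth-telling. It is zero if a strategy is uninformative, by Lemma 3.1(b).

A view of probability $p$ repeats after $1/p$ rounds on average. So the expected number of rounds is at most $1+2|\Sigma|^3$. Every possible non-flat view has probability at least $\mu(J)/4$, which gives the tail bound on the number of rounds. The numbers of reports per round are i.i.d. with exponential tails, so both bounds pass to $N$. □

We now show that the gap between these two results is inherent. Suppose $\Sigma$ contains three signals $0,1,\star$. Let $B_\epsilon$ be the prior under which Bob's signal is a uniform bit and Alice's signal is that bit flipped with probability $\epsilon$.

**Theorem 5.3.** *Let $3\le|\Sigma|<\infty$. Consider a mechanism with bounded payments such that*

1. *for every prior on $\Sigma$, including priors without full support, it stops almost surely under truth-telling and is omni-truthful;*
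2. *under $B_{1/4}$, with Bob truthful, Alice earns strictly more by truth-telling than by reporting independent fair bits.*

*Then there is a constant $c>0$, depending on the mechanism, with the following property. For every sufficiently small $\mu>0$, some prior $J$ with $\mu(J)\ge\mu$ has, under truth-telling,*
$$\Pr\Big(N>\frac{c}{\mu^2\log(1/\mu)}\Big)\ge c\,\mu^{3/2}.$$
*In particular, $\sup_J\mathbb E[N]=\infty$.*

Condition 2 follows from informed truthfulness at $B_{1/4}$. DM satisfies both conditions, so Theorems 5.1 and 5.3 match up to logarithmic factors when $\delta<c\mu^{3/2}$ is polynomially small in $\mu$.

The proof is in Appendix B, and the idea is as follows. Let Alice's bit be replaced by $\star$ with probability about $\mu$. After an early report of $\star$, the mechanism must use later reports of $\star$ to learn what this signal means. If it sees about $m$ of them, sampling noise costs Alice about $1/m$. She can remove that noise by hiding her true $\star$ signals and reporting $\star$ on tasks of her choice. On average over priors, this costs her only $O(\mu)$. Omni-truthfulness thus forces $m\gtrsim1/\mu$, which takes about $1/\mu^2$ tasks.

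## 6 CONCLUSION AND FUTURE WORK

With i.i.d. tasks that can be distinguished only through their signals, one sequential mechanism makes truth-telling exactly optimal for every prior, even for agents who share their signals. Up to logarithmic factors, its worst-case, high-probability task bound is already forced by one agent's task-dependent deviations.

Several questions remain. First, our bounds on the worst-case *expected* number of tasks do not match: they are $\tilde\Omega(\mu^{-1/2})$ and $\tilde O(\mu^{-2})$. Second, we do not model a cost per task, which would give agents a reason to shorten the run. Third, colluders who can recognize the tasks themselves can learn the hidden order. It would be useful to know what can be guaranteed when such recognition is only partial.

## A PROOF OF THEOREM 5.1

Every possible non-flat view has probability at least $\mu/4$, so there are at most $4/\mu$ of them. Let $j_0$ be the least positive integer with $2^{j_0}\ge8j_0/\mu$, and let $n_0=4^{j_0}$. Then
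$$j_0\ge6,\qquad \mu n_0/32\ge72/\mu,\qquad n_0=O\big(\mu^{-2}\log^2(2/\mu)\big).$$

Suppose an epoch reaches a stage $j\ge j_0$. If every possible non-flat view occurs at least $\mu4^j/8\ge j2^j$ times in this stage, then no new round becomes pending, and all earlier ones are settled by Lemma 4.2(b). The epoch then ends. By the Chernoff and union bounds, this fails with probability at most
$$\frac4\mu\exp(-\mu4^j/32)\le\exp(-4^j/n_0).$$
The first $j$ stages have fewer than $\frac43 4^j$ rounds. So the number $X$ of rounds in an epoch satisfies $\Pr(X>xn_0)\le e^{-3x/16}$ for all $x\ge4/3$. Consequently $\mathbb E[e^{X/(8n_0)}]$ is at most an absolute constant.

Under truth-telling, the epoch lengths are i.i.d., because the rule $m^2w\ge2D$ does not depend on $H$. Let $k=\lceil\log_2(3/\delta)\rceil$. Each of the following holds with probability at least $1-\delta/3$.

- Round $T$ lies in the first $k$ epochs, since they have total weight at least $1-2^{-k}$.
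- The first $k$ epochs have at most $n_1=O(n_0\log\frac2\delta)$ rounds, by the exponential moment bound.
- The first $n_1$ rounds solicit $O(n_1)$ reports, since the filler counts are i.i.d. geometric.

Every round is scored by the end of its epoch, so the theorem follows. □

## B PROOF OF THEOREM 5.3

Rescale Alice's payment $U$ to lie in $[0,1]$. Bob is truthful throughout. In this appendix, $N$ counts only Alice's reports, which can only strengthen the conclusion.

In every prior below, Bob's signal is a uniform bit. We may draw this bit when a task is created, and draw Alice's signal conditionally on it when the task is assigned to her. The priors then differ only in the channel that produces Alice's signal. Write $y_l$ for Bob's bit on Alice's $l$-th task, and $\beta_\epsilon(x\mid y)$ for the channel of $B_\epsilon$.

### B.1 Finding a Costly Lie

For $e\in\{0,1\}^{\mathbb N}$, let $u(e)$ be Alice's expected payment when her $l$-th report is $y_l\oplus e_l$ for every $l$. Truth-telling under $B_\epsilon$ pays $F(\epsilon)=\mathbb E_\epsilon[u]$, where the $e_l$ are i.i.d. Bernoulli$(\epsilon)$. Condition 2 says that $F(1/4)>F(1/2)$. Flipping only the $t$-th report changes the payment by
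$$(1-2\epsilon)\big(\mathbb E_\epsilon[u\mid e_t=1]-\mathbb E_\epsilon[u\mid e_t=0]\big).$$

First suppose that this is zero for all $t$ and all $\epsilon\in(1/4,1/2)$. Then $\mathbb E_\epsilon[uS_n]=0$, where $S_n=\sum_{l\le n}(e_l-\epsilon)$. Let $u_n$ be the contribution to $u$ of runs with $N\le n$, and let
$$p_n=\sup_{\epsilon\in[1/4,1/2]}\Pr\nolimits_{B_\epsilon}(N>n).$$
The function $u_n$ depends only on $e_1,\dots,e_n$. Also $0\le u-u_n\le1$, $\mathbb E_\epsilon[u-u_n]\le p_n$, and $\mathbb E_\epsilon[S_n^4]\le n^2$. Hölder's inequality gives
$$\Big|\frac d{d\epsilon}\mathbb E_\epsilon[u_n]\Big|=\frac{|\mathbb E_\epsilon[(u-u_n)S_n]|}{\epsilon(1-\epsilon)}\le\frac{16}3p_n^{3/4}\sqrt n .$$
Hence $F(1/4)-F(1/2)\le p_n+\frac43p_n^{3/4}\sqrt n$, so $p_n=\Omega(n^{-2/3})$. Since $\mu(B_\epsilon)\ge1/16$, taking $n=\lceil\mu^{-2}\rceil$ proves the theorem in this case.

Otherwise, by omni-truthfulness, there are $\epsilon_0\in(1/4,1/2)$ and $t$ such that flipping the $t$-th report strictly lowers Alice's payment under $B_{\epsilon_0}$. Fix them for the rest of the proof.

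### B.2 Priors With a Rare Signal

For $0<\lambda\le1/2$ and $\epsilon\in[1/4,1/2]$, define the prior $J^{\epsilon,\theta}$ by the channel
$$\begin{aligned}
L(1\mid y)&=(1-\lambda\theta)\,\beta_\epsilon(1\mid y),\\
L(0\mid y)&=(1-\lambda(1-\theta))\,\beta_\epsilon(0\mid y),\\
L(\star\mid y)&=\lambda\big[\theta\beta_\epsilon(1\mid y)+(1-\theta)\beta_\epsilon(0\mid y)\big].
\end{aligned}$$
These probabilities are positive for $\theta\in[-1/4,5/4]$. For $\theta\in[0,1]$, the channel draws a bit from $\beta_\epsilon$, then replaces a 1 by $\star$ with probability $\lambda\theta$ and a 0 by $\star$ with probability $\lambda(1-\theta)$. In this range,
$$L(0\mid y),\,L(1\mid y)\ge\tfrac18,\qquad L(\star\mid y)\ge\tfrac\lambda4,\qquad \mu(J^{\epsilon,\theta})\ge\tfrac\lambda{32}.$$
We take $\lambda=32\mu$. Constants below do not depend on $\lambda$.

A *continuation* $\pi$ is a random rule that produces each report $l>t$ from $y_{t+1},\dots,y_l$. A channel followed by a strategy is such a rule. Let $\pi_{\epsilon,\theta}$ be the truthful continuation under $J^{\epsilon,\theta}$.

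For a history $h\in\{0,1\}^{t-1}$, to be chosen shortly, let $\mathbb E_{r,\pi}$ and $\Pr_{r,\pi}$ refer to the run in which Alice reports $h$, then reports $r$, and then follows $\pi$. Define
$$\Lambda_\epsilon(\theta)=\mathbf 1\{N\ge t\}\prod_{l<t}\beta_\epsilon(h_l\mid y_l)\cdot\big[\theta\beta_\epsilon(1\mid y_t)+(1-\theta)\beta_\epsilon(0\mid y_t)\big],$$
$$W_\epsilon(\theta,r,\pi)=\mathbb E_{r,\pi}[U\Lambda_\epsilon(\theta)].$$
The function $W_\epsilon$ is affine in $\theta$. Its slope, denoted $W'_\epsilon(r,\pi)$, is the expectation of a variable in $[-\frac12,\frac12]$. For $\theta\in[0,1]$ and fixed $r,\pi$, the value $W_\epsilon$ lies in $[0,1]$ and is $t$-Lipschitz in $\epsilon$.

Let $\pi_0$ be the truthful continuation under $B_{\epsilon_0}$. The loss from flipping the $t$-th report is the sum over $h$ of $W'_{\epsilon_0}(1,\pi_0)-W'_{\epsilon_0}(0,\pi_0)$. We can therefore fix $h$ and $g\in(0,\frac12]$ with
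$$W'_{\epsilon_0}(1,\pi_0)-W'_{\epsilon_0}(0,\pi_0)=2g. \tag{7}$$

Under $J^{\epsilon,\theta}$, the likelihood of the signals $(h,s)$ is a positive constant times $\Lambda_\epsilon(\bar s)$, where $\bar0=0$, $\bar1=1$ and $\bar\star=\theta$. Alice may deviate after these signals only. So omni-truthfulness gives
$$W_\epsilon(\bar s,s,\pi_{\epsilon,\theta})\ge W_\epsilon(\bar s,r,\pi) \tag{8}$$
for every report $r$ and every continuation $\pi$ that she can implement under $J^{\epsilon,\theta}$.

The lower bounds on $L$ also give, for $\theta\in[0,1]$, $r\in\{0,1,\star\}$ and $n\ge t$,
$$\Pr\nolimits_{J^{\epsilon,\theta}}(N>n)\ge\lambda8^{-t}\Pr\nolimits_{r,\pi_{\epsilon,\theta}}(N>n). \tag{9}$$

The first lemma says that the reward for reporting $\star$ must adapt to the meaning of $\star$.

**Lemma B.1.** *There is a closed interval $I\subset(1/4,1/2)$ of positive length such that, for all $\epsilon\in I$ and all sufficiently small $\lambda$,*
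$$W'_\epsilon(\star,\pi_{\epsilon,1})-W'_\epsilon(\star,\pi_{\epsilon,0})\ge g .$$

*Proof.* The quantity $W'_\epsilon(r,\pi_{\epsilon,\theta})$ is continuous in $(\epsilon,\theta,\lambda)$ at each point where $N$ is almost surely finite. Indeed, at such a point choose $n$ so that $N>n$ is unlikely, and couple nearby channels on the first $n$ tasks. By (9) and condition 1, this applies when $\theta\in[0,1]$ and $\lambda>0$. The same reasoning with $B_\epsilon$ covers $\lambda=0$ and $r\in\{0,1\}$.

By (7) and continuity, for $\epsilon$ in an interval $I$ around $\epsilon_0$ and small $\lambda$,
$$W'_\epsilon(1,\pi_{\epsilon,1})-W'_\epsilon(0,\pi_{\epsilon,0})\ge g.$$
Now add (8) for $(s,r)=(\star,0)$ and $(0,\star)$, with $\pi=\pi_{\epsilon,\theta}$. This gives
$$\theta\,\big[W'_\epsilon(\star,\pi_{\epsilon,\theta})-W'_\epsilon(0,\pi_{\epsilon,\theta})\big]\ge0.$$
Letting $\theta\uparrow0$ yields $W'_\epsilon(\star,\pi_{\epsilon,0})\le W'_\epsilon(0,\pi_{\epsilon,0})$. In the same way, the pairs $(\star,1)$ and $(1,\star)$ with $\theta\downarrow1$ yield $W'_\epsilon(\star,\pi_{\epsilon,1})\ge W'_\epsilon(1,\pi_{\epsilon,1})$. □

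### B.3 Hiding the Rare Signal Is Cheap

Let $\Pi_\epsilon$ be the set of continuations obtained by applying a strategy to bits drawn from $\beta_\epsilon$. For $\theta\in[0,1]$, define
$$\Phi_\epsilon(\theta)=\sup_{\pi\in\Pi_\epsilon}W_\epsilon(\theta,\star,\pi),\qquad R_\epsilon(\theta)=\Phi_\epsilon(\theta)-W_\epsilon(\theta,\star,\pi_{\epsilon,\theta}).$$
The function $\Phi_\epsilon$ is convex with values in $[0,1]$. Since $\pi_{\epsilon,\theta}\in\Pi_\epsilon$, we have $R_\epsilon\ge0$.

**Lemma B.2.** *There is a constant $A$ such that, for every sufficiently small $\lambda$, some distribution of $\epsilon$ on $I$ satisfies $\mathbb E[R_\epsilon(\theta)]\le A\lambda$ for all $\theta\in[0,1]$.*

*Proof.* Under $J^{\epsilon,\theta}$, let Alice replace each $\star$ by an independent Bernoulli$(\theta)$ bit. The result differs from the underlying $\beta_\epsilon$-bit with probability $\lambda\theta(1-\theta)$, whichever value that bit has. For small $\lambda$ we have $\epsilon+\lambda<1/2$, so by adding noise she can simulate $\beta_{\epsilon+\lambda}$ exactly. She can thus implement every continuation in $\Pi_{\epsilon+\lambda}$.

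By (8) and the Lipschitz bound, $W_\epsilon(\theta,\star,\pi_{\epsilon,\theta})\ge\Phi_{\epsilon+\lambda}(\theta)-t\lambda$. Hence
$$R_\epsilon(\theta)\le\Phi_\epsilon(\theta)-\Phi_{\epsilon+\lambda}(\theta)+t\lambda .$$
Average over a progression in $I$ with step $\lambda$ and at least $|I|/\lambda$ terms. The sum telescopes, so $A=t+1/|I|$ works. □

### B.4 Adapting to the Rare Signal Takes Many Tasks

We now apply Le Cam's two-point method along a grid. For an integer $k\ge2$, let
$$\theta_i=\sin^2\frac{\pi i}{2k}\quad(0\le i\le k),\qquad d_i=\theta_{i+1}-\theta_i .$$
Then
$$d_i=\sin\frac\pi{2k}\,\sin\frac{(2i+1)\pi}{2k}\ge\frac{\min(2i+1,\,2k-2i-1)}{k^2},$$
so $\sum_i1/d_i\le2k^2(1+\ln k)$. Take $k=\lfloor c_1/\sqrt{\lambda\ln(1/\lambda)}\rfloor$ with a small constant $c_1>0$. By Lemma B.2, we can fix $\epsilon\in I$ such that the numbers $R_i=R_\epsilon(\theta_i)$ satisfy
$$2\sum_{i=0}^{k-1}\frac{R_i+R_{i+1}}{d_i}\le8A\lambda k^2(1+\ln k)\le\frac g4. \tag{10}$$
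Set
$$n=\Big\lfloor\frac{g^2k^2}{4\pi^2\lambda}\Big\rfloor=\Theta\Big(\frac1{\lambda^2\ln(1/\lambda)}\Big),\qquad \bar p=\max_{0\le i\le k}\Pr\nolimits_{\star,\pi_{\epsilon,\theta_i}}(N>t+n).$$
We will show that $\bar p\ge g/(8k)$.

**Truth-telling as a mixture.** For $\omega\in\{\varnothing,0,1\}^{\mathbb N}$, define $\pi^\omega\in\Pi_\epsilon$ as follows. On task $t+l$, report $\star$ if the $\beta_\epsilon$-bit equals $\omega_l$, and report the bit otherwise. Let $\nu_i$ draw the $\omega_l$ independently, giving $\varnothing,0,1$ probabilities $1-\lambda,\ \lambda(1-\theta_i),\ \lambda\theta_i$. Averaging $\pi^\omega$ over $\omega\sim\nu_i$ gives $\pi_{\epsilon,\theta_i}$.

The Hellinger affinity between one coordinate of $\nu_i$ and of $\nu_{i+1}$ is
$$\eta=1-\lambda+\lambda\cos\frac\pi{2k}\ge1-\frac\lambda2\Big(\frac\pi{2k}\Big)^2.$$
So the total variation distance between their first $n$ coordinates is at most
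$$\sqrt{1-\eta^{2n}}\le\sqrt{n\lambda}\,\frac{\pi}{2k}\le\frac g4. \tag{11}$$

Let $f(\omega)=W'_\epsilon(\star,\pi^\omega)$ and $p(\omega)=\Pr_{\star,\pi^\omega}(N>t+n)$. Then $|f|\le\frac12$ and $\mathbb E_{\nu_i}[p]\le\bar p$. If $\omega$ and $\omega'$ agree on their first $n$ coordinates, the two runs can be coupled to coincide unless $N>t+n$. In that case
$$|f(\omega)-f(\omega')|\le p(\omega). \tag{12}$$

**Comparing slopes.** Let
$$\sigma_i=\frac{\Phi_\epsilon(\theta_{i+1})-\Phi_\epsilon(\theta_i)}{d_i},\qquad \rho_i(\omega)=\Phi_\epsilon(\theta_i)-W_\epsilon(\theta_i,\star,\pi^\omega).$$
The $\sigma_i$ are nondecreasing by convexity. Also $\rho_i\ge0$ and $\mathbb E_{\nu_i}[\rho_i]=R_i$. Since $\sigma_i-f=(\rho_{i+1}-\rho_i)/d_i$, every $\omega$ satisfies
$$f(\omega)-\frac{\rho_i(\omega)}{d_i}\le\sigma_i\le f(\omega)+\frac{\rho_{i+1}(\omega)}{d_i}. \tag{13}$$

For $0\le i\le k-2$, (11) lets us couple $\omega\sim\nu_i$ and $\omega'\sim\nu_{i+2}$ so that their first $n$ coordinates agree with probability at least $1/2$. On that event, (12) and (13) give
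$$\sigma_{i+1}-\sigma_i\le p(\omega)+\frac{\rho_i(\omega)}{d_i}+\frac{\rho_{i+2}(\omega')}{d_{i+1}}.$$
The right side is nonnegative everywhere. Taking expectations,
$$\sigma_{i+1}-\sigma_i\le2\Big(\bar p+\frac{R_i}{d_i}+\frac{R_{i+2}}{d_{i+1}}\Big). \tag{14}$$

At the two ends of the grid, (11) and (12), followed by (13), give
$$\mathbb E_{\nu_0}[f]\ge\mathbb E_{\nu_1}[f]-\frac g4-\bar p\ge\sigma_0-\frac{R_1}{d_0}-\frac g4-\bar p,$$
$$\mathbb E_{\nu_k}[f]\le\mathbb E_{\nu_{k-1}}[f]+\frac g4+\bar p\le\sigma_{k-1}+\frac{R_{k-1}}{d_{k-1}}+\frac g4+\bar p .$$

Lemma B.1 says that $\mathbb E_{\nu_k}[f]-\mathbb E_{\nu_0}[f]\ge g$. Summing (14) over $i$ and using (10), we obtain
$$g\le\frac g2+2k\bar p+2\sum_{i=0}^{k-1}\frac{R_i+R_{i+1}}{d_i}\le\frac{3g}4+2k\bar p .$$
Thus $\bar p\ge g/(8k)$. By (9), some prior $J=J^{\epsilon,\theta_i}$ satisfies
$$\Pr\nolimits_J(N>n)\ge\frac{\lambda\,8^{-t}g}{8k}=\Omega(\lambda^{3/2}).$$
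Finally, $\lambda=32\mu$, $\mu(J)\ge\mu$ and $n=\Theta\big(\mu^{-2}/\log(1/\mu)\big)$, which proves the stated bound. It implies $\mathbb E[N]=\Omega\big(\mu^{-1/2}/\log(1/\mu)\big)$ for this prior, so $\sup_J\mathbb E[N]=\infty$. □
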